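# De-Noising Without a Basis

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Donoho (1995) defined de-noising as minimizing mean-squared error while keeping the estimate, with high probability, at least as smooth as the truth. He came within a logarithmic factor of the minimax risk for smoothness measures sharing an unconditional basis. We solve the problem for arbitrary seminorms and arbitrary compact convex classes containing the origin, in Gaussian noise of level $\epsilon$, up to absolute constants and an additive term $\epsilon^2\log\nu$. Here $\nu$ bounds the dimension, the number of seminorms and the signal-to-noise ratio, and the side condition may fail with probability $\nu^{-2}$. The optimal error is the minimax risk plus the bias of a basis-free form of soft thresholding. More generally, consider $N$ requirements, each with its own compact convex class, seminorm loss and side condition, and each allowed to fail with probability $\alpha\le N^{-2}$. Up to absolute constants, one estimator can meet them all if and only if each accuracy is attainable alone and one optimal recovery problem is solvable. Finally, on the circle, an estimator forbidden to enlarge the sup norm of any derivative of order $0,\dots,m$, $m\ge2$, except with probability $\epsilon^2$, has optimal rate $(\epsilon^2\log(1/\epsilon))^{4/(2m+1)}$ on every $L^2$ Sobolev ball of integer order at least two.**

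*Index Terms*—**Adaptive estimation, estimation under side conditions, minimax estimation, optimal recovery, saturation.**

## I. Introduction

In [8], Donoho asked two things of an estimator.

- [Smooth]: With high probability it should be no rougher than the truth, by any measure in a given scale.
- [Adapt]: It should be nearly minimax over every class in a given family.

He showed that wavelet soft thresholding does both, with a constant factor in [Smooth] and a logarithmic factor in [Adapt]. His proof replaces the Gaussian noise by a deterministic disturbance confined to a cube. It works because one basis is unconditional for every norm involved.

The question makes sense without such a basis. Suppose we observe

$$y=\theta+\epsilon z,\qquad z\sim N(0,I_n),\tag{1}$$

and let $\mathcal S$ be any finite set of seminorms on $\mathbf R^n$. Call $\hat\theta$ a *de-noiser at level $\alpha$* if

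$$P_\theta\{J(\hat\theta)\le J(\theta)\ \ \forall J\in\mathcal S\}\ge1-\alpha\qquad\forall\theta\in\mathbf R^n.\tag{2}$$

How accurate can a de-noiser be? More broadly, which lists of losses, classes and side conditions can a single estimator serve?

Write $|\cdot|$ for the Euclidean norm, and set

$$J_\delta(x)=\min_{|v-x|\le\delta}J(v),\qquad H_\delta(x)=\{a:\ J(a)\le J_\delta(x)\ \ \forall J\in\mathcal S\}.$$

*Definition:* The *soft threshold* $\eta_\delta(x)$ is the point of $H_\delta(x)$ nearest to $x$. The *price* of $\mathcal S$ on a class $\Theta$ is

$$\Pi_\delta(\Theta)=\sup_{\theta\in\Theta}|\theta-\eta_\delta(\theta)|^2.$$

When $\mathcal S$ consists of the absolute values of the coordinates, $\eta_\delta$ is ordinary soft thresholding. In general it cannot be applied to the raw data with a small threshold, since $y$ may lie at distance $\epsilon\sqrt n$ from $\{v:J(v)\le J(\theta)\}$. Our method therefore has three steps.

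1) Compute a pilot estimate for each class of interest.
2) Merge the pilots into a *consensus estimate* $g$, which with high probability lies very close to each set $\{v:J(v)\le J(\theta)\}$.
3) Apply the soft threshold to $g$.

Estimators may be randomized. Let $M^*(\Theta)=\inf_{\hat\theta}\sup_\Theta E|\hat\theta-\theta|^2$, and let $M^*_{\mathcal S}(\Theta)$ be the same infimum taken over de-noisers.

*Theorem 1.1 (The Price of De-Noising):* Let $\nu\ge\max(2,n,|\mathcal S|)$, $\alpha=\nu^{-2}$ and $\delta=\epsilon\sqrt{\log\nu}$.

a) Every de-noiser satisfies, at every $\theta$,

$$P_\theta\{|\hat\theta-\theta|\ge|\theta-\eta_{\delta/2}(\theta)|\}\ge1-\nu^{-1/8}.$$

b) Take at most $\nu$ compact convex classes, each containing $0$ and contained in $\{|\theta|\le\nu\epsilon\}$. For $0<\gamma\le1$ there is one de-noiser which satisfies, for each of these classes $\Theta$,

$$\sup_\Theta E|\hat\theta-\theta|^2\le(1+\gamma)M^*(\Theta)+C_\gamma\big(\Pi_\delta(\Theta)+\delta^2\big),\tag{3}$$

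where $C_\gamma$ depends only on $\gamma$.

Consequently, for every such class and with absolute constants,

$$M^*_{\mathcal S}(\Theta)+\delta^2\ \asymp\ M^*(\Theta)+\Pi_\delta(\Theta)+\delta^2.\tag{4}$$

No relation is assumed among the seminorms, or between them and the classes. The term $M^*(\Theta)$ is itself determined by local entropy [17], so (4) reduces de-noising to geometry.

For the broader question we allow indirect data $y=A\theta+\epsilon z$, with $A$ any matrix. A *requirement* consists of a nonempty compact convex class $\Theta_i$, a seminorm $\|\cdot\|_i$, a tolerance $r_i>0$ and a closed set $\Gamma_i$. A vector $a$ *meets* it at $\theta\in\Theta_i$ if

$$\|a-\theta\|_i\le r_i\quad\text{and}\quad a\in\Gamma_i .$$

Requirements of type [Adapt] take $\Gamma_i$ to be the whole space. Those of type [Smooth] take $\Gamma_i=\Theta_i$ and the zero seminorm. A list of $N\ge2$ requirements is

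- *attainable at $(\epsilon,\alpha)$* if one estimator, for every $i$ and every $\theta\in\Theta_i$, meets requirement $i$ at $\theta$ with $P_\theta$-probability at least $1-\alpha$;
- *recoverable at $\delta$* if for every $x$ there is an $a(x)$ which meets each requirement $i$ at every $\theta\in\Theta_i$ with $|A\theta-x|\le\delta$.

The difficulty of one accuracy requirement taken alone is its minimax quantile

$$q_i(\epsilon,\alpha)=\inf\Big\{q:\ \text{some }\hat\theta\text{ has }\sup_{\Theta_i}P_\theta\{\|\hat\theta-\theta\|_i>q\}\le\alpha\Big\}.$$

Put

$$\delta_\pm=\epsilon\Big(\sqrt{2\log(1/\alpha)}\pm\sqrt{2\log N}\Big).\tag{5}$$

*Theorem 1.2 (Equivalence):*

a) Suppose the list is attainable at $(\epsilon,\alpha)$. Then $q_i(\epsilon,\alpha)\le r_i$ for all $i$, and the list with tolerances $3r_i$ is recoverable at every $\delta\in[0,\delta_-)$.

b) Let $0<\tau<1$, and suppose the list is recoverable at some $\delta>\delta_+/\sqrt{1-\tau}$. Then for any $s_i>q_i(\epsilon/\sqrt\tau,\alpha)$, the list with tolerances $r_i+2s_i$ is attainable at $(\epsilon,2\alpha)$.

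c) If $\alpha\le N^{-2}$, the two conclusions of a) imply that the list with tolerances $6r_i$ is attainable at $(\epsilon/9,2\alpha)$.

The dimension appears nowhere in this statement. The noise has length about $\epsilon\sqrt n$, yet every conflict between requirements already shows itself under a deterministic disturbance whose length is of order $\epsilon\sqrt{\log(1/\alpha)}$.

We now turn to classical smoothness measures, with constant exactly one in [Smooth]. Section V shows that the price of a fixed number of norms of the first difference, such as total variation and the Lipschitz constant, is $O(\delta^2)$. Higher derivatives behave differently. Observe $dY=f\,dt+\epsilon\,dW$ on the circle $\mathbf R/\mathbf Z$, where $f\in L^2$ has mean zero, and impose

$$P_f\{\|\hat f^{(k)}\|_\infty\le\|f^{(k)}\|_\infty,\ \ 0\le k\le m\}\ge1-\epsilon^2\qquad\forall f.\tag{6}$$

A norm is infinite when the distributional derivative is not a bounded function.

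*Theorem 1.3 (Saturation):* Fix integers $m,s\ge2$. As $\epsilon\to0$,

$$\inf_{\hat f\text{ obeying }(6)}\ \sup_{\|f^{(s)}\|_2\le1}E\|\hat f-f\|_2^2\ \asymp\ \big(\epsilon^2\log(1/\epsilon)\big)^{4/(2m+1)},$$

with constants depending on $m$ and $s$. The lower bound holds at one fixed $C^\infty$ function.

Thus smoothness of $f$ beyond order two does not help, and each further derivative to be respected slows the rate. The constant factor allowed in [8] cannot be set to one, for these norms, without a polynomial loss.

Sections II and III supply the deterministic and the statistical tools, and Section IV proves Theorems 1.1 and 1.2. Section V evaluates the price in examples, Section VI proves Theorem 1.3, and Section VII discusses limitations and earlier work.

## II. Soft Thresholding for an Arbitrary Scale

Suppose first that $|x-\theta|\le\delta$, with the disturbance chosen by an opponent. A rule $a(x)$ guarantees $J(a(x))\le J(\theta)$ for all $J\in\mathcal S$ precisely when $a(x)\in H_\delta(x)$. This set is closed and convex, contains $0$, and decreases with $\delta$. Hence $\eta_\delta$ is well defined, $|\eta_\delta(x)|\le|x|$, and $\Pi_\delta$ is nondecreasing in $\delta$.

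*Lemma 2.1:* If $|x-\theta|\le\delta'$, then

$$|x-\eta_\delta(x)|\le\delta'+|\theta-\eta_{\delta+\delta'}(\theta)|.\tag{7}$$

If $\Theta$ is convex and contains $0$, then

$$\Pi_{\lambda\delta}(\Theta)\le\lambda^2\,\Pi_\delta(\Theta),\qquad\lambda\ge1.\tag{8}$$

*Proof:* The ball of radius $\delta$ about $x$ lies in the ball of radius $\delta+\delta'$ about $\theta$. So $H_{\delta+\delta'}(\theta)\subset H_\delta(x)$, which gives (7). By homogeneity, $\eta_{\lambda\delta}(\theta)=\lambda\eta_\delta(\theta/\lambda)$. Since $\theta/\lambda\in\Theta$, this gives (8). ∎

A seminorm has a continuum of balls. The next lemma replaces them by polynomially many convex sets, however ill-conditioned the seminorm may be.

*Lemma 2.2:* Let $J$ be a seminorm on $\mathbf R^n$ and let $\rho\ge\epsilon$. There is a family of at most

$$3n+1+2n(\rho/\epsilon)\log(\sqrt n\,\rho/\epsilon)$$

compact convex subsets of $B=\{|x|\le\rho\}$ with the following property. Every $\theta\in B$ belongs to a member $K$ such that $J_\epsilon(x)\le J(\theta)$ for all $x\in K$.

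*Proof:* By John's theorem, applied on the orthogonal complement of the kernel of $J$, there is a $Q$ with $Q\le J\le\sqrt n\,Q$ and $Q(x)^2=\sum\sigma_k^2x_k^2$ in some orthonormal basis, where $0\le\sigma_1\le\dots\le\sigma_n$. Let $c=J(\theta)$.

Suppose that $\epsilon\sigma_k\le c\le\sqrt n\rho\sigma_k$ for some $\sigma_k>0$. Let $c'$ be the least number of the form $\epsilon\sigma_k(1+\epsilon/\rho)^j$, $j=0,1,\dots$, which is at least $c$. Take $K=B\cap\{J\le c'\}$. For $x\in K$, the point $x/(1+\epsilon/\rho)$ is within $\epsilon$ of $x$ and has seminorm at most $c$. Each $k$ contributes at most $2+2(\rho/\epsilon)\log(\sqrt n\rho/\epsilon)$ sets of this kind.

Otherwise every $k$ satisfies either $\sqrt n\rho\sigma_k\le c$ or $\epsilon\sigma_k>c$. Let $V$ be spanned by the basis vectors of the first type, and take $K=\{x\in B:\operatorname{dist}(x,V)\le\epsilon\}$. Since $Q(\theta)\le c$, we have $\theta\in K$. The orthogonal projection on $V$ of any $x\in K$ is within $\epsilon$ of $x$ and has seminorm at most $c$. There are at most $n+1$ such spaces $V$. ∎

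## III. Random and Deterministic Noise

### A. Moving the Mean

The passage from estimation to recovery uses a standard change of measure.

*Lemma 3.1:* In model (1), or in the white noise model, let $P_{x'}(E)\le\alpha$ and $t=\sqrt{2\log(1/\alpha)}$. If $|x-x'|\le d\epsilon$ with $0\le d<t$, then

$$P_x(E)\le e^{-(t-d)^2/2}.$$

*Proof:* The case $d=0$ is trivial. For $0<u<1$, Hölder's inequality applied to the likelihood ratio gives $P_x(E)\le\alpha^{1-u}\exp\{d^2(1-u)/(2u)\}$. Take $u=d/t$. ∎

### B. The Consensus Estimate

For the opposite passage we need data to feed to a recovery rule. We cannot hope for a point within $\delta_+$ of $\theta$. It will be enough to have a point within $\delta_+$ of each listed convex set that contains $\theta$.

*Lemma 3.2:* Let $K_1,\dots,K_N$, $N\ge2$, be nonempty compact convex sets, let $0<\alpha<1$, and define $\delta_+$ by (5). In model (1) there is an estimator $g$, with values in the convex hull of $\bigcup K_i$, such that

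$$P_\theta\{\operatorname{dist}(g,K_i)>\delta_+\}\le\alpha\qquad\text{whenever }\theta\in K_i.\tag{9}$$

Moreover, if one of the sets is a single point $v$, then

$$E_\theta|g-\theta|^2\le|v-\theta|^2+\delta_+^2\qquad\forall\theta\in\mathbf R^n.\tag{10}$$

*Proof:* Rescale so that $\epsilon=1$. Adding an independent Brownian bridge to $ty$ produces a path $Y_t=t\theta+W_t$, $0\le t\le1$, with $W$ a standard Brownian motion.

Let $P_i$ be the projection on $K_i$. For positive weights $w=(w_i)$, let $x(w)$ be the minimizer of least norm of the convex function $\sum w_i\operatorname{dist}^2(x,K_i)$. Put $u_i=P_ix-x$. The first-order condition is

$$\sum_iw_iu_i=0.\tag{11}$$

In particular $x$ is a convex combination of the points $P_ix$, so $x$ and the $u_i$ are bounded.

Let the weights evolve from $w_i(0)=1$ according to

$$d\log w_i=\lambda\langle u_i,\,dY_t-x\,dt\rangle-\tfrac12\lambda^2|u_i|^2dt,\tag{12}$$

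where

$$\lambda=\frac{\sqrt{\log N}}{\sqrt{\log N}+\sqrt{\log(1/\alpha)}}.$$

The Appendix shows that (12) has a solution which is a function of the observed path. Write $x_t=x(w(t))$ and define $g=\int_0^1x_t\,dt$.

By Itô's formula, $dw_i=\lambda w_i\langle u_i,dY_t-x_tdt\rangle$. By (11) these increments sum to zero. Thus $\sum w_i(1)=N$, and so $\log w_i(1)\le\log N$ almost surely. Fix $i$, and put $Q=\int_0^1|u_i|^2dt$ and $X=\int_0^1\langle u_i,dW_t\rangle$. The last inequality reads

$$\int_0^1\langle u_i,\theta-x_t\rangle\,dt-\frac\lambda2Q+X\le\frac{\log N}\lambda.\tag{13}$$

If $\theta\in K_i$, the projection inequality gives $\langle u_i,\theta-x_t\rangle\ge|u_i|^2$. Put $\mu=1-\lambda$. Since $E\exp(-\mu X-\mu^2Q/2)\le1$, with probability at least $1-\alpha$ we have $-X\le\mu Q/2+\mu^{-1}\log(1/\alpha)$. On that event (13) yields

$$\frac Q2\le\frac{\log N}\lambda+\frac{\log(1/\alpha)}\mu=\frac{\delta_+^2}2.$$

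By convexity, $\operatorname{dist}(g,K_i)\le\int_0^1|u_i|\,dt\le\sqrt Q$. This proves (9).

If $K_i=\{v\}$, then for every $\theta$,

$$\langle u_i,\theta-x_t\rangle-\tfrac12|u_i|^2=\tfrac12\big(|x_t-\theta|^2-|v-\theta|^2\big).$$

Insert this in (13), use $\lambda\le1$, and take expectations. Since $EX=0$ and $2\lambda^{-1}\log N\le\delta_+^2$, Jensen's inequality gives (10). ∎

### C. Splitting the Data

The sets $K_i$ will depend on pilot estimates. With $z'$ an independent copy of $z$ and $0<\tau<1$, put

$$y'=y+\epsilon\sqrt{\tfrac{1-\tau}\tau}\,z',\qquad y''=y-\epsilon\sqrt{\tfrac\tau{1-\tau}}\,z'.$$

These are independent observations with the same mean as $y$, at noise levels $\epsilon/\sqrt\tau$ and $\epsilon/\sqrt{1-\tau}$. We compute the pilots from $y'$ and apply Lemma 3.2 to $y''$, conditionally on $y'$. The pilots will take countably many values, so the conditioning raises no question of measurability.

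## IV. Proofs of the General Results

### A. Proof of Theorem 1.1

*Part a).* For each $J\in\mathcal S$ choose $\theta_J$ with $|\theta_J-\theta|\le\delta/2$ and $J(\theta_J)=J_{\delta/2}(\theta)$. By (2) at $\theta_J$, and Lemma 3.1 with $t=2\sqrt{\log\nu}$ and $d=\frac12\sqrt{\log\nu}$,

$$P_\theta\{J(\hat\theta)>J_{\delta/2}(\theta)\}\le\nu^{-9/8}.$$

Summing over $J$ shows that $\hat\theta\in H_{\delta/2}(\theta)$ with probability at least $1-\nu^{-1/8}$. This proves a).

*Part b).* Split the data with $\tau=(1+\gamma/3)^{-1}$. Each class satisfies $\sqrt\tau\,\Theta\subset\Theta$, so its minimax risk at noise level $\epsilon/\sqrt\tau$ is at most $M^*(\Theta)/\tau$. Take a nearly minimax estimator, project it on $\Theta$, and round it to a fine finite net. This gives a pilot $v_\Theta(y')\in\Theta$ with

$$\sup_\Theta E|v_\Theta-\theta|^2\le M^*(\Theta)/\tau+\epsilon^2.\tag{14}$$

Let $D=2\nu\epsilon$. Since $2\nu\ge\sqrt n+\sqrt{6\log\nu}$, Gaussian concentration gives $P\{\epsilon|z|>D\}\le\nu^{-3}$.

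Apply Lemma 3.2 to $y''$, at level $\nu^{-3}$, with the following sets: the classes $\Theta$, the points $v_\Theta$, and for each $J\in\mathcal S$ the family of Lemma 2.2 with $\rho=3D$. Their number is at most a fixed power of $\nu$. The radius in (9), which we call $\delta_1$, is therefore at most $C_\gamma\delta$. Define

$$\hat\theta=\eta_{\delta_1+\epsilon}(g)\cdot1\{|y|\le2D\}.$$

We first check (2). If $|\theta|>3D$, then $\hat\theta=0$ with probability at least $1-\nu^{-3}$. If $|\theta|\le3D$, fix $J$ and let $K\ni\theta$ be the set supplied by Lemma 2.2. Except with probability $\nu^{-3}$, some $x\in K$ lies within $\delta_1$ of $g$, and then

$$J(\hat\theta)\le J_{\delta_1+\epsilon}(g)\le J_\epsilon(x)\le J(\theta).$$

A union bound over $J$ gives (2).

Now let $\theta\in\Theta$. The event $G=\{|y|\le2D,\ \operatorname{dist}(g,\Theta)\le\delta_1\}$ fails with probability at most $2\nu^{-3}$. Since $|\hat\theta|\le|g|\le3D$, its complement contributes $O(\epsilon^2)$ to the risk. On $G$, apply (7) at the point of $\Theta$ nearest to $g$, and then (8):

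$$|\hat\theta-g|\le\delta_1+\Pi_{2\delta_1+\epsilon}(\Theta)^{1/2}\le C_\gamma\big(\delta+\Pi_\delta(\Theta)^{1/2}\big).$$

By (10) and (14), $E|g-\theta|^2\le M^*(\Theta)/\tau+\epsilon^2+\delta_1^2$. Finally,

$$|\hat\theta-\theta|^2\le(1+\gamma/3)|g-\theta|^2+(1+3/\gamma)|\hat\theta-g|^2,$$

and $(1+\gamma/3)^2\le1+\gamma$. This proves (3).

For (4), the upper bound is (3). For the lower bound, $M^*_{\mathcal S}\ge M^*$ by definition, while a) and (8) give $M^*_{\mathcal S}\ge(1-2^{-1/8})\Pi_\delta/4$. ∎

### B. Proof of Theorem 1.2

*Part a).* The bound on $q_i$ is immediate. Fix $x$ and $\delta<\delta_-$. Call $\theta\in\Theta_i$ a *witness* for $i$ if $|A\theta-x|\le\delta$. Run the estimator on the data $x+\epsilon z$. By Lemma 3.1, it fails to meet requirement $i$ at a given witness with probability less than $1/N$.

Choose one witness $\theta_i$ for each $i$ that has any. With positive probability the estimator meets all these requirements at the chosen witnesses. Let $a(x)$ be such an outcome.

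If $\theta$ is another witness for $i$, then, since $2/N\le1$, some outcome meets requirement $i$ at both $\theta$ and $\theta_i$. Hence $\|\theta-\theta_i\|_i\le2r_i$, and so $\|a(x)-\theta\|_i\le3r_i$.

*Part b).* From $y'$ compute countably valued pilots $v_i$ with $P_\theta\{\|v_i-\theta\|_i>s_i\}\le\alpha$ on $\Theta_i$. The strict inequality on $s_i$ leaves room for the rounding. Let

$$\Theta_i'=\{\vartheta\in\Theta_i:\ \|\vartheta-v_i\|_i\le s_i\},$$

replaced by $\Theta_i$ if it is empty. Apply Lemma 3.2 to $y''$ and the sets $A\Theta_i'$. Round $g$ to a lattice so fine that the rounding error is below $\delta-\delta_+/\sqrt{1-\tau}$. Call the result $x$, and put $\hat\theta=a(x)$.

Let $\theta\in\Theta_i$. Except with probability $2\alpha$, we have $\|\theta-v_i\|_i\le s_i$ and there is a $\theta'\in\Theta_i'$ with $|A\theta'-x|\le\delta$. Recoverability gives $\hat\theta\in\Gamma_i$ and $\|\hat\theta-\theta'\|_i\le r_i$. Since $\|\theta'-\theta\|_i\le2s_i$, the claim follows.

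*Part c).* If $\alpha\le N^{-2}$, then $\delta_+/\delta_-\le3+2\sqrt2<9/\sqrt2$. Apply b) at noise level $\epsilon/9$, with tolerances $3r_i$, $\tau=1/2$ and $s_i=3r_i/2$. These $s_i$ are admissible because $q_i$ is nondecreasing in the noise level. ∎

## V. Computing the Price

### A. Coordinates

For the seminorms $|\theta_I|$, condition (2) is the shrinkage condition of [8], and

$$|\theta-\eta_\delta(\theta)|^2=\sum_I\min(\theta_I^2,\delta^2).$$

Take $\nu=n\ge2$. Soft thresholding of $y$ at $t=\epsilon\sqrt{6\log n}$ is a de-noiser. Its squared error is at most $\sum\min(\theta_I^2,4t^2)$ with probability at least $1-n^{-2}$.

By Theorem 1.1a), no de-noiser improves on this by more than a constant factor at any single $\theta$, except with probability $n^{-1/8}$. The comparable result in [8, Theorem 4.4] concerns only rules that act on one coordinate at a time.

### B. Scales with a Small Price

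Call a seminorm *solid* if it is nondecreasing in the absolute value of each coordinate. Let $(\Delta a)_i=a_{i+1}-a_i$ for $1\le i<n$.

*Proposition 5.1:* Suppose that all members of $\mathcal S$ are solid, or that all have the form $\|\Delta a\|_p$ with $1\le p\le\infty$. Then $\Pi_\delta(\mathbf R^n)\le|\mathcal S|\,\delta^2$.

*Proof:* Let $v^J$ attain $J_\delta(x)$, and put $e_i^2=\sum_J(v_i^J-x_i)^2$. The box $\{a:|a_i-x_i|\le e_i\ \forall i\}$ contains every $v^J$ and lies within $\sqrt{|\mathcal S|}\,\delta$ of $x$. It suffices to find a point of the box that minimizes all the seminorms over the box.

For solid seminorms, take the point nearest to $0$.

For the second family we use the classical taut string argument [18]. Let $a$ minimize $\|\Delta a\|_2$ over the box, and write $d=\Delta a$ with $d_0=d_n=0$. For $1<p<\infty$, the derivative of $\|\Delta a\|_p^p$ in $a_i$ has the sign of $d_{i-1}-d_i$. The optimality conditions on a box involve only these signs, so $a$ is a minimizer for all such $p$. The cases $p=1,\infty$ follow by taking limits. ∎

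Under the hypotheses of Theorem 1.1, one can therefore forbid any increase in total variation, Dirichlet energy and Lipschitz constant, and still have risk $(1+\gamma)M^*(\Theta)+O_\gamma(\epsilon^2\log\nu)$ on arbitrary convex classes.

### C. A Fixed Noise Set Is Not Enough

One might try to imitate [8] by replacing the cube with some other set $B\ni0$ of Gaussian measure at least $1/2$, and recovering $\theta$ against all disturbances in $\epsilon B$. This can lose almost a factor of $n$.

Let $\theta=(u,v)\in\mathbf R^d\times\mathbf R^d$, with $J_1=|v|$ and $J_2=|v-u/\sqrt d|$. Pulling each of the vectors $v$ and $v-u/\sqrt d$ toward $0$ by $\sqrt2\,\delta$ gives a point of $H_\delta(\theta)$. Hence $\Pi_\delta\le(8d+2)\delta^2$. With $\nu=4d$, Theorem 1.1 gives risk $O(\epsilon^2d\log d)$ on the ball of radius $4d\epsilon$.

For large $d$, the set $B$ contains some $b=(b_1,b_2)$ with $|b|\le2\sqrt d$ and $\frac12\sqrt d\le|b_2-b_1/\sqrt d|\le2\sqrt d$. Put $\theta=(\epsilon b_1-\epsilon\sqrt d\,b_2,\ 0)$. Both $\theta$ and $\theta-\epsilon b$ lie in the ball and can produce the data $\theta$. They satisfy $J_1(\theta)=0$ and $J_2(\theta-\epsilon b)=0$. The recovery rule must therefore return $0$, with squared error at least $\epsilon^2d^2/4$.

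### D. Infinite Scales

Suppose the class lies in $\{|\theta|\le R\epsilon\}$, with $R\le\nu$. Suppose also that every member of an infinite scale $\mathcal S$ is within a factor $1+1/R$ of a member of a subset $\mathcal S_0$ with $|\mathcal S_0|\le\nu$. Put $\kappa=(1+1/R)^{-2}$.

Multiplication by $\kappa$ turns a de-noiser for $\mathcal S_0$ into one for $\mathcal S$, and $\kappa H_\delta^{\mathcal S_0}\subset H_\delta^{\mathcal S}\subset H_\delta^{\mathcal S_0}$. It increases distances from $\theta$ by at most $(1-\kappa)|\theta|\le2\epsilon$. So (4) holds for $\mathcal S$ as well. This covers the Besov and Triebel sequence norms with $p,q\ge1$ and bounded smoothness index, with $\nu$ polynomial in $n$ and $R$.

## VI. Derivatives of Higher Order

We prove Theorem 1.3 directly in the white noise model. The lower bound follows the argument of Theorem 1.1a). In the upper bound a kernel estimate can take the place of $g$. Put

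$$\delta=\epsilon\sqrt{\log(1/\epsilon)},\qquad h=\delta^{2/(2m+1)}.$$

The rate to be established is $h^4$.

### A. Lower Bound

Fix a small $a>0$. Let $\chi$ be smooth, even, nonincreasing on $[0,\frac12]$, equal to $1$ on $[-a,a]$ and supported in $[-2a,2a]$. Put $\bar\chi=\int\chi$. Let $G$ be the periodic function of mean zero with

$$G''=(\bar\chi-\chi)/(1-\bar\chi).$$

Then $\|G''\|_\infty=1$, and $G(x)=b-x^2/2$ on $[-a,a]$, where $b=G(0)$.

On $[0,\frac12]$ the function $G'$ is convex, vanishes at both ends and is not identically zero. So $G$ is strictly decreasing there. As $a\to0$, the ratio $G/\bar\chi$ tends uniformly on $[-\frac12,\frac12]$ to $\frac12(x^2-|x|+\frac16)$, whose extreme values are $\frac1{12}$ and $-\frac1{24}$. Thus for small $a$, $|G|$ attains its maximum $b$ only at $0$. Let $f_0$ be the periodic function of mean zero with $f_0^{(m-2)}=G$.

Choose a smooth compactly supported $\psi$ with $\int\psi=0$ and $\psi^{(m-2)}(0)>0$. After multiplying it by a small constant, we have $\|\psi\|_2\le1$ and $u^2/2+\psi^{(m-2)}(u)\ge c>0$ for all $u$. Put $f_1(x)=f_0(x)-h^m\psi(x/h)$ for $|x|\le\frac12$. For small $h$,

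$$\|f_1-f_0\|_2\le h^{m+1/2}=\delta,\qquad\|f_1^{(m-2)}\|_\infty\le b-ch^2.$$

Apply (6) at $f_0$ and at $f_1$, and use Lemma 3.1. With $P_{f_0}$-probability at least $1-\epsilon^2-\epsilon^{1/2}$,

$$\|\hat f^{(m)}\|_\infty\le1\quad\text{and}\quad\|\hat f^{(m-2)}\|_\infty\le b-ch^2.$$

On this event, $e=(\hat f-f_0)^{(m-2)}$ is convex on $[-a,a]$ and $e(0)\le-ch^2$. Therefore

$$2e(x)-e(2x)\le e(0)\le-ch^2,\qquad0\le x\le a/2.$$

Integrate against a smooth probability density $\zeta$ supported in $(0,a/2)$. With $\xi(x)=2\zeta(x)-\frac12\zeta(x/2)$, integration by parts gives

$$ch^2\le\Big|\int e\,\xi\Big|\le\|\hat f-f_0\|_2\,\|\xi^{(m-2)}\|_2.$$

So the risk at $f_0$ is at least a constant times $h^4$. Multiplying $f_0$ and $f_1$ by a small constant places $f_0$ in the Sobolev ball and changes only the constants.

### B. Upper Bound

We use Bernard's symmetric form [1] of the Lasry–Lions regularization [14], and include its proof.

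*Lemma 6.1:* For $t>0$ there is a map $L_t$ on continuous periodic functions with these properties:

1) It is nonexpansive in sup norm and does not increase Lipschitz constants.
2) $\|(L_tw)''\|_\infty\le1/t$ for every $w$.
3) $L_tw=w$ whenever $\|w''\|_\infty\le1/t$.

*Proof:* Let $T_tw(x)=\inf_{y\in\mathbf R}\{w(y)+(x-y)^2/2t\}$ and $S_tw=-T_t(-w)$. Set $L_t=S_tT_{2t}S_t=S_tT_tT_tS_t$. These maps preserve order and commute with translations and with the addition of constants. This gives 1).

For 2), let $p=T_{2t}S_tw$, so that $p(y)-y^2/4t$ is concave. Then

$$L_tw(x)-\frac{x^2}{2t}=\sup_y\Big\{p(y)-\frac{y^2}{4t}-\frac{(2x-y)^2}{4t}\Big\}$$

is concave, because the expression in braces is jointly concave. Also $L_tw(x)+x^2/2t$ is convex, being a supremum of affine functions.

For 3), we always have $S_tT_tw\le w$. If $\|w''\|_\infty\le1/t$ and $y=x+tw'(x)$, the convex function $v\mapsto w(v)+(y-v)^2/2t$ is minimized at $x$. This gives $S_tT_tw(x)\ge w(x)$. Likewise $T_tS_tw=w$. ∎

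Let $\phi$ be a smooth, even, compactly supported probability density, and let $\phi_h(x)=h^{-1}\phi(x/h)$. Put

$$f_h=\phi_h*f,\qquad F=f_h^{(m-2)},\qquad U=\phi_h^{(m-2)}*dY.$$

Since $\phi\ge0$, we have $\|f_h^{(k)}\|_\infty\le\|f^{(k)}\|_\infty$ for all $k$.

The process $U-F$ is stationary and Gaussian. Its standard deviation is of order $\epsilon h^{3/2-m}$, and that of its derivative is of order $\epsilon h^{1/2-m}$. Note that $\delta h^{3/2-m}=h^2$. By Rice's bound, with $\beta=Ch^2$ and $C$ large,

$$P\{\|U-F\|_\infty>\beta\}\le\epsilon^2,\qquad E\|U-F\|_\infty^2\le\beta^2.\tag{15}$$

Let $c_1$ and $c_2$ be the least values of $\|V'\|_\infty$ and $\|V''\|_\infty$ over periodic $V$ in the tube $\|V-U\|_\infty\le\beta$. Both are attained, by the Arzelà–Ascoli theorem. Let $V_2$ attain $c_2$. The function

$$V_1(x)=\inf_y\{U(y)+\beta+c_1|x-y|\}$$

attains $c_1$. Put $V=L_{1/c_2}V_1$. If $c_2=0$, then $V_1$ is constant and we take $V=V_1$. By Lemma 6.1, $\|V-V_2\|_\infty\le\|V_1-V_2\|_\infty\le2\beta$, and so

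$$\|V'\|_\infty\le c_1,\qquad\|V''\|_\infty\le c_2,\qquad\|V-U\|_\infty\le3\beta.\tag{16}$$

If $m=2$, let $w=V$. If $m\ge3$, let $w$ be the periodic function of mean zero with $w^{(m-2)}=V-\int V$. The estimator is

$$\hat f=\big(1-8\beta/\|w\|_\infty\big)_+\,w,$$

with $\hat f=0$ if $w=0$.

Suppose that $\|U-F\|_\infty\le\beta$. Then $F$ lies in the tube, and (16) gives the inequalities in (6) for $k=m-1$ and $k=m$.

For the lower orders, recall that a periodic function of mean zero has sup norm at most that of its derivative. Hence, for $k\le m-2$, we have $\|w^{(k)}-f_h^{(k)}\|_\infty\le8\beta$ and $\|w\|_\infty\le\|w^{(k)}\|_\infty$. It follows that

$$\|\hat f^{(k)}\|_\infty\le\big(\|w^{(k)}\|_\infty-8\beta\big)_+\le\|f_h^{(k)}\|_\infty.$$

With (15), this proves (6).

In all cases $\|\hat f-f_h\|_\infty\le14\beta+2\|U-F\|_\infty$. Also $\|f_h-f\|_2\le Ch^2\|f''\|_2$, and $\|f''\|_2\le\|f^{(s)}\|_2$. By (15) the risk is $O(h^4)$. Theorem 1.3 is proved. ∎

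The exponent is not a consequence of the small level in (6). For a fixed level $\alpha<1/2$, replace $\delta$ by a small multiple of $\epsilon$ and use the total variation distance in place of Lemma 3.1. The argument of Section VI-A then gives a lower bound of order $\epsilon^{8/(2m+1)}$.

## VII. Discussion

### A. Sharpness and Limitations

The term $\epsilon\sqrt{2\log N}$ in (5) is the universal threshold of [8], with the number of requirements in place of the sample size. Its constant cannot be lowered in Theorem 1.2b).

To see this, let $A=I_N$ and $\Theta_i=\{\mu e_i\}$, with zero seminorms. Let $\Gamma_i$ consist of the 0–1 vectors having at most $L$ ones, including one in position $i$. This list is recoverable whenever $\delta<\mu\sqrt{L/(L+1)}$. Now take $\mu=c\,\epsilon\sqrt{2\log N}$ with $c<1$. The Bayes rule for the uniform prior reports the $L$ largest coordinates, and for fixed $L$ its success probability tends to $0$.

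Our upper and lower bounds match to within constants when the failure probability is at most the inverse square of the size of the list. At a fixed level, Theorem 1.2b) still gives a sufficient condition, but we have no matching converse. Scales too rich for the approximation of Section V-D are not covered, and neither are quasi-norms or non-Gaussian noise. The pilots are abstract minimax procedures, and we make no claim about computing them.

### B. Previous Work

The link between estimation and optimal recovery was established for linear functionals in [7], and for wavelet scales in [8] and [9]. The polyhedral estimates of Juditsky and Nemirovski [12] extend the use of a fixed noise set to other single classes. Section V-C shows why that method does not suffice for general scales.

The lower envelope $J_\delta$ comes from one-sided inference [6]. Minimizing one roughness functional over a confidence set is a well-developed way of obtaining [Smooth] for that functional; see [5] and the survey [11]. Block thresholding [3] and empirical Bayes methods [21] remove the logarithm from [Adapt] on Besov bodies, the latter with the exact constant. We know of no earlier determination of the cost of a general side condition (2), or of the rate in Theorem 1.3.

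The systematic study of obstructions to adaptation began with Lepskii [15]. The results closest to Theorem 1.2 are those of Cai and Low [4], for one linear functional over several convex classes, and of Juditsky and Nemirovski [13], for one seminorm loss over a finite union of convex classes. With a common loss and no side conditions, recoverability is equivalent, within a factor of two in the tolerances, to the pairwise condition

$$\|\theta-\theta'\|\le r_i+r_j\quad\text{whenever }\theta\in\Theta_i,\ \theta'\in\Theta_j,\ |A(\theta-\theta')|\le2\delta.$$

Necessity follows by taking $x$ at the midpoint, and sufficiency by returning a witness of smallest tolerance. This is a bound on the between-class modulus of [4], and pairwise tests suffice to exploit it. What Theorem 1.2 adds is the case of differing losses and side conditions. There, as the example in Section VII-A shows, a conflict may involve any number of requirements while every pair is compatible.

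### C. Sources of the Method

Lemma 3.1 is a relative of the constrained risk inequality [2]. Splitting a Gaussian observation in order to aggregate pilots is described in [16]. Localizing each class around its pilot, as in the proof of Theorem 1.2b), is an idea used in [13].

The proof of Lemma 3.2 adapts three devices from sequential prediction. The forecast is chosen so that a pool of gamblers cannot gain, as in defensive forecasting [19]. It is a fixed point of a weighted average of maps, as in [10]; here the maps are projections. The forecasts are then averaged over time, as in [20].

## Appendix: Solvability of (12)

Let $b_i=\langle u_i,x\rangle$. The projection inequality gives

$$b_i=\min_{v\in K_i}\langle u_i,v\rangle-|u_i|^2,$$

so $b_i$ is a Lipschitz function of the bounded vector $u_i$. The coefficients of (12) depend on $w$ only through the $u_i$ and $b_i$.

Let $w$ and $w'$ be two weight vectors, with primes marking the quantities that belong to $w'$. The map $I-P_i$ is firmly nonexpansive, so $|u_i-u_i'|^2\le\langle u_i'-u_i,x-x'\rangle$. Multiply by $w_i$, sum, and use (11) for both vectors:

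$$\sum_iw_i|u_i-u_i'|^2\le\sum_i(w_i-w_i')\langle u_i',x-x'\rangle.$$

Now $\langle u_i',x-x'\rangle=\langle u_i'-u_i,x\rangle+b_i-b_i'$. Its absolute value is at most $C|u_i-u_i'|$, with $C$ depending only on the sets. The Cauchy–Schwarz inequality gives

$$\sum_iw_i|u_i-u_i'|^2\le C^2\sum_i(w_i-w_i')^2/w_i.$$

The coefficients of (12) are thus bounded and locally Lipschitz in $(\log w_i)$. When $\theta=0$, the equation has a unique strong solution on $[0,1]$. The laws of $Y$ for different $\theta$ are equivalent, so the same function of the path solves it for every $\theta$.

Finally, $x(w)$ is Borel. It is the pointwise limit, as $j\to\infty$, of the minimizers of $\sum w_i\operatorname{dist}^2(x,K_i)+|x|^2/j$, which are continuous in $w$. ∎
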